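# Graph Attention That Knows the Whole Graph: Strong Converses for Data-Dependent Scores and Trained Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

On the contextual stochastic block model (CSBM), a one-layer graph attention network (GAT) with oracle edge scores is known to miss perfect node classification when the class means are close. That result has an unspecified constant, and it fixes both the scores and the weight vector. We settle the two questions it leaves open. *Can scores that depend on the data do better?* They cannot. We let each edge use any function of its two endpoint features, chosen with knowledge of the entire graph and the true partition. The threshold is then exactly $\|\boldsymbol\mu\|=2\sigma\sqrt{(1-\max(p,q))\log n/(n\max(p,q))}$. Two heads reach a lower threshold, which is optimal among all one-layer architectures. *Can weights trained on the same graph do better?* In constant dimension they cannot, for any attention matrix built from the graph and the labels. A negative result persists up to a dimension that is optimal within logarithmic factors.

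## 1 Introduction

A graph attention layer (Veličković et al., 2018) replaces the features of each node by a weighted average over its neighborhood. The weights may react to the data, and this freedom makes lower bounds hard to prove. A standard test case is the CSBM (Deshpande et al., 2018). It has $n$ nodes in two classes, edge probabilities $p$ within and $q$ across classes, and Gaussian features with means $\pm\boldsymbol\mu$ and standard deviation $\sigma$.

The main negative result of Anonymous (2023, Theorem 1) says that GAT fails to classify all nodes when $\|\boldsymbol\mu\|\le K\sigma\sqrt{\log n/(n\max(p,q))}$, for some constant $K$. This holds even if an oracle tells it which edges join different classes. The proof needs the output to be a Gaussian process. The scores must therefore ignore the features, and the weight vector must be fixed. That paper lists both restrictions as open problems.

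We remove each restriction and determine the constant. Write
$$\rho=\frac{\|\boldsymbol\mu\|}{\sigma},\qquad D=\frac{n(p+q)}2,\qquad V_p=\frac{np}{2(1-p)},\qquad V_q=\frac{nq}{2(1-q)},\qquad V_*=\max(V_p,V_q).$$

1. *Data-dependent scores do not improve a single head.* Even with knowledge of the whole graph and the partition, the threshold is $\rho^2V_*=2\log n$ (Theorems 1 and 3). Below it, the success probability is at most $1/2+o(1)$, which is what guessing the names of the two classes achieves. For sign-symmetric scores it is polynomially small.
2. *Two heads are optimal for one layer.* With the same knowledge, the threshold over all one-layer architectures is $\rho^2(V_p+V_q)=2\log n$, and two heads attain it. For any depth $L$ with $D^L\le n^{1-\Omega(1)}$, bounded or growing, it is $\rho^2D^L=2\log n$ (Theorems 2 and 3).
3. *Trained weights do not improve feature-independent attention.* Below the threshold, with high probability no weight vector and intercept work. The dimension may grow almost as fast as $\log n+1/\max(p,q)$, with $\log n$ in the threshold replaced by $\log(n/d)$ in dimension $d$ (Theorem 4).
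4. *The remaining restrictions are needed.* There is no negative result in dimension $8\log n/\max(p,q)$. There is also none if feature-dependent scores are trained on even one label of the same graph (Proposition 3).

## 2 Previous work

The closest work is Anonymous (2023), whose Theorem 2 gives a positive result of the same order as its negative one. Fountoulakis et al. (2023) prove a negative result for idealized attention that is independent of the node features. For general attention they give only a conjecture. Fountoulakis et al. (2022) study scores computed from Gaussian edge features. Their negative result already contains the factor $1-\max(p,q)$. However, its constant is unspecified, its weight vector is fixed, and its scores ignore the node features. Ma et al. (2025) give positive results for multi-layer sign-based attention.

Baranwal et al. (2021) analyze graph convolution on the CSBM. Baranwal et al. (2023) and Baranwal (2026) study the per-node error of message passing at bounded average degree. Exact recovery by global methods is treated by Abbe (2018), Abbe et al. (2022) and Wang & Wang (2024). Our setting differs because features travel only locally, while all nodes know the graph and can use it to coordinate their errors.

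Several of our tools come from elsewhere. The second moment method for planted shifts is standard (Addario-Berry et al., 2010). Reverse hypercontractivity was applied to agreement without communication by Mossel et al. (2006), and to strong converses by Liu et al. (2017). We use the version of Mossel et al. (2013). Those arguments choose the decision rules before the noise is drawn, whereas our rules are chosen after all neighborhoods are known. Proposition 2 handles this difference.

## 3 Preliminaries

The labels $y_1,\dots,y_n\in\{\pm1\}$ are independent and uniform. The features are $\mathbf X_i=y_i\mathbf Z_i$, where the $\mathbf Z_i\sim N(\boldsymbol\mu,\sigma^2\mathbf I_d)$ are independent of each other and of everything else. Given $y$, the symmetric adjacency matrix $\mathbf A=(a_{ij})$ has independent entries above the diagonal. They are $\mathrm{Ber}(p)$ if $y_i=y_j$ and $\mathrm{Ber}(q)$ otherwise. The neighborhood $N_i$ may be taken with or without $i$. An output $\widehat x\in\mathbb R^n$ *perfectly classifies the nodes* if $y_i\widehat x_i>0$ for all $i$.

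**Assumption 1.** $p,q=\Omega(\log^2n/n)$, and $p,q\le1-c$ for a constant $c>0$.

This is assumed throughout. Implicit constants depend only on the constants in Assumption 1 and on the fixed $\varepsilon>0$ in each statement. Let $B_h(U)$ be the set of nodes within distance $h$ of $U$, and let $\partial_h(U)$ be the number at distance exactly $h$.

**Definition 1.** The event $\mathcal E$ requires the following.

1. $\mathcal E_1$: each class has $n/2\pm O(\sqrt{n\log n})$ nodes.
2. $\mathcal E_2$: each node has $(1\pm o(1))np/2$ neighbors in its own class and $(1\pm o(1))nq/2$ in the other.
3. $\mathcal E_3$: if $i\ne k$ share a class and have edge probability $\pi$ to a class $C'$, then $\big|\sum_{j\in C'}(a_{ij}-\pi)(a_{kj}-\pi)\big|=O(\pi\sqrt{n\log n}+\log n)$.
4. $\mathcal E_4$: if $1\le|U|\le2$, $h\ge1$ and $D^h\le n^{1-c}$, then $\partial_h(U)=D\,\partial_{h-1}(U)\big(1\pm O(\sqrt{\log n/D^h}+n^{-c})\big)$.

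**Lemma 1.** $\Pr[\mathcal E]=1-O(1/n)$. On $\mathcal E$, we have $|B_h(i)|=(1\pm o(1))D^h$ whenever $D^h\le n^{1-c}$.

*Proof.* The first three events follow from Bernstein's inequality and a union bound. For $\mathcal E_4$, explore from $U$ level by level, and suppose inductively that the estimate holds up to level $h-1$. Each unexplored node $v$ joins level $h$ independently, with probability $(1-O(D^h/n))\sum_u\Pr[a_{uv}=1\mid y]$, where $u$ ranges over level $h-1$. On $\mathcal E_1$ the expected size of level $h$ is therefore $D\partial_{h-1}(U)(1\pm O(\sqrt{\log n/n}+n^{-c}))$. The Chernoff bound gives the estimate with probability $1-n^{-4}$. The relative errors sum to $o(1)$ over $h$, which maintains the induction and gives the ball sizes. A union bound over $U$ and $h$ finishes the proof. □

Let $\mathrm{Rad}(t)$ denote the law on $\{\pm1\}$ with mean $t$.

**Lemma 2.** Let $P=\bigotimes_j\mathrm{Rad}(t_j)$ and $Q=\bigotimes_j\mathrm{Rad}(t_j+u_j)$, where $\max_j(|t_j|+|u_j|)=o(1)$ and $\|u\|^2=O(\log n)$. For every constant $\kappa>0$,
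$$Q\big[dQ/dP>e^{\|u\|^2/2}n^\kappa\big]\le n^{-\Omega(1)}.$$

*Proof.* Under $Q$, $\log(dQ/dP)$ is a sum of independent terms. The $j$th has mean $(1+o(1))u_j^2/2$ and a range of length $(2+o(1))|u_j|$. Apply Hoeffding's inequality. □

## 4 Regime where GAT fails for every attention function

Let $s$ be an independent uniform sign and put $\tau=sy$. The vector $\tau$ reveals the partition, and hence the type of every edge. It does not reveal which part has mean $+\boldsymbol\mu$.

**Definition 2.** An *informed GAT* uses $(\mathbf A,\tau)$ to choose arbitrary measurable functions $\Psi_{ij}:\mathbb R^d\times\mathbb R^d\to\mathbb R$, and outputs
$$\widehat x_i=\sum_{j\in N_i}\gamma_{ij}\,\boldsymbol w^T\mathbf X_j,\qquad \gamma_{ij}=\frac{\exp\Psi_{ij}(\mathbf X_i,\mathbf X_j)}{\sum_{k\in N_i}\exp\Psi_{ik}(\mathbf X_i,\mathbf X_k)}.$$
Its scores are *even* if $\Psi_{ij}(-\boldsymbol x,-\boldsymbol x')=\Psi_{ij}(\boldsymbol x,\boldsymbol x')$. In an *informed $L$-hop rule*, $\widehat x_i$ is any measurable function of $\mathbf A$, $\tau$ and $(\mathbf X_j)_{j\in B_L(i)}$. The rule is *odd* if negating $\mathbf X$ negates $\widehat x$.

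Informed scores can use node identifiers, eigenvectors of $\mathbf A$ and oracle edge labels. Feature-independent, dot-product and sign-based scores are even, as are the scores in both theorems of Anonymous (2023). Informed $L$-hop rules include all $L$-layer message-passing networks, with any width, heads and readout.

**Theorem 1.** Suppose that $\rho^2V_*\le(2-\varepsilon)\log n$. For every $d$, every fixed $\boldsymbol w$ and every informed GAT, the following hold.

1. The probability of perfect classification is at most $1/2+n^{-\Omega(1)}$.
2. For even scores it is at most $n^{-\Omega(1)}$. This remains true if the scores are chosen from $(\mathbf A,y)$ and only one prescribed class has to be classified correctly.

**Theorem 2.** Let $V=V_p+V_q$ if $L=1$. If $L=L(n)\ge2$, assume $D^L\le n^{1-c}$ and let $V=D^L$. Suppose that $\rho^2V\le(2-\varepsilon)\log n$. Then every informed $L$-hop rule perfectly classifies the nodes with probability at most $1/2+n^{-\Omega(1)}$. For odd rules the probability is at most $n^{-\Omega(1)}$.

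**Remark 1.** The bounds are uniform, so we may condition on independent randomness. They therefore cover parameters trained on other graphs, and the edge features of Fountoulakis et al. (2022). Applying Theorem 1(2) to $\pm\boldsymbol w$ shows that even scores also fail up to a swap of the class names. By contrast, community detection recovers the partition for every $\boldsymbol\mu$ once $p$ and $q$ are sufficiently separated (Abbe, 2018).

For the rest of this section, rescale $\varepsilon$ so that the hypothesis reads $\rho^2V\le2(1-2\varepsilon)\log n$, with $V=V_*$ for Theorem 1. Decrease $c$ so that $c\le\varepsilon/20$, and put $T=n^{1-\varepsilon/2}$.

### 4.1 Warm-up: reduction to a game with signs

Write $\mathbf Z_j=\zeta_j\mathbf X_j^\circ$, where $\zeta_j\in\{\pm1\}$ and $\boldsymbol\mu^T\mathbf X_j^\circ>0$. If $\boldsymbol\mu=0$, use any fixed direction to choose the sign. Condition on $(\mathbf A,\tau,\mathbf X^\circ)$. The law of $\mathbf A$ given $y$ depends only on the partition, so $s$ is still uniform. Independently of $s$,
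$$\zeta\sim P:=\bigotimes_j\mathrm{Rad}(t_j),\qquad t_j=\tanh(\boldsymbol\mu^T\mathbf X_j^\circ/\sigma^2).$$
For $\xi\in\{\pm1\}^n$, let $F_i(\xi)\in\{-1,0,1\}$ be the sign of $\tau_i\widehat x_i$ when $\mathbf X_j=\xi_j\tau_j\mathbf X_j^\circ$ for all $j$. Node $i$ is correct exactly when $F_i(s\zeta)=s$.

Fix one part $C=\{i:\tau_i=\varsigma\}$. For Theorem 1 let $H=\{j:\varsigma\tau_j\boldsymbol w^T\mathbf X_j^\circ>0\}$, and for Theorem 2 let $H=[n]$.

If $i\in C$ and $j\notin H\cup\{i\}$, then $F_i$ is non-increasing in $\xi_j$. Indeed, the softmax denominator is positive, and $\xi_j$ affects only the term $\tau_ie^{\Psi_{ij}}\boldsymbol w^T\mathbf X_j$ of the numerator. That term is at most $0$ when $\xi_j=1$ and at least $0$ when $\xi_j=-1$.

Now take an index set $I$ of size $m$ and sets $B_i\ni i$ for $i\in I$. Put $H_i=B_i\cap(H\cup\{i\})$. Call $(F_i)_{i\in I}$ *admissible* if each $F_i$ depends only on the coordinates in $B_i$ and is non-increasing in those outside $H_i$. Define
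$$S_\pm=\{\zeta:F_i(\pm\zeta)=\pm1\text{ for all }i\in I\},\qquad \delta=\max_{F\text{ admissible}}\min\{P(S_+),P(S_-)\}.$$
If $I\subseteq C$ and $B_i\supseteq B_L(i)$, the conditional probability that all of $C$ is correct is at most
$$\tfrac12\big(P(S_+)+P(S_-)\big)\le\tfrac12(1+\delta).\tag{1}$$
For odd rules, and hence for even scores, $S_+=S_-$ and the bound improves to $\delta$.

To bound $\delta$, couple two vectors $\zeta,\zeta'$ on $B_i$, independently across coordinates.

- For $j\in H_i$, let $\zeta_j=-\zeta'_j$ be uniform.
- For $j\in B_i\setminus H_i$, give $(1,1)$ probability $t_j$, and give each of $(1,-1)$ and $(-1,1)$ probability $(1-t_j)/2$.

Both marginals have density $\Lambda_i=\prod_{j\in H_i}(1+t_j\zeta_j)^{-1}$ with respect to $P$. Let $Q_i=\Lambda_iP$. We have $\zeta_j\ge-\zeta_j'$ on $B_i$, with equality on $H_i$. Therefore
$$F_i(\zeta)\le F_i(-\zeta')\quad\text{almost surely under the coupling.}\tag{2}$$

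### 4.2 Small overlaps

**Proposition 1.** Suppose that $m\ge n^{1-\varepsilon/8}$ and that, for all distinct $i,k\in I$,

- (a) $\max_{j\in B_i}t_j=o(1)$ and $\sum_{j\in H_i}t_j^2\le2(1-\varepsilon)\log n$;
- (b) $\sum_{j\in B_i\cap B_k}t_j^2\le n^{-\Omega(1)}$;
- (c) every $j$ lies in at most $mn^{-\Omega(1)}$ of the sets $B_i$.

Then $\delta\le n^{-\Omega(1)}$.

*Proof.* Let $E_i^\pm=\{\zeta:F_i(\pm\zeta)\ne\pm1\}$. By (2), $Q_i(E_i^+)+Q_i(E_i^-)\ge1$. Choose the sign for which the average over $i$ is at least $1/2$, and drop it from the notation. Set
$$h_i=\mathbf 1_{E_i}\mathbf 1\{\Lambda_i\le T\},\qquad Y_i=\Lambda_ih_i,\qquad Y=\frac1m\sum_{i\in I}Y_i.$$
Then $Y=0$ on $S$, and $\mathbf E_PY_i^2\le T$. Lemma 2 and (a) give $\mathbf E_PY\ge1/3$.

For $i\ne k$, the variables $Y_i$ and $Y_k$ are independent given the coordinates in $J=B_i\cap B_k$. Thus $\mathrm{Cov}(Y_i,Y_k)\le(v_{ik}+v_{ki})/2$, where $v_{ik}=\mathrm{Var}_P(\mathbf E_P[Y_i\mid\zeta_J])$. Moreover,
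$$\mathbf E_P[Y_i\mid\zeta_J]=\Lambda_{i,J}\,h_{ik},\qquad h_{ik}=\mathbf E_{Q_i}[h_i\mid\zeta_{B_k}]\in[0,1],$$
where $\Lambda_{i,J}$ collects the factors of $\Lambda_i$ indexed by $J$. By (b),
$$\mathbf E_P(\Lambda_{i,J}-1)^2=\prod_{j\in H_i\cap J}(1-t_j^2)^{-1}-1\le n^{-\Omega(1)}.$$
This lets us replace $\Lambda_{i,J}$ by $1$, and $P$ by $Q_i$ on $J$, which gives $v_{ik}\le2\mathrm{Var}_{Q_i}(h_{ik})+n^{-\Omega(1)}$.

Expand $h_i$ in the orthonormal product basis of $L^2(Q_i)$. By (c),
$$\sum_k\mathrm{Var}_{Q_i}(h_{ik})=\sum_{U\ne\emptyset}\widehat h_i(U)^2\,|\{k:U\subseteq B_k\}|\le mn^{-\Omega(1)}.$$
Hence $\mathrm{Var}_PY\le T/m+n^{-\Omega(1)}$. Chebyshev's inequality gives $P(S)\le9\,\mathrm{Var}_PY\le n^{-\Omega(1)}$. □

### 4.3 Large overlaps

When $p$ is constant, two nodes share a constant fraction of their neighbors, and $Y$ need not concentrate. We will instead show that the average of the couplings is close to its expectation in operator norm.

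A kernel $K$ acts on $L^2(P)$ by $(Kf)(\zeta)=\mathbf E_{\zeta'\sim P}K(\zeta,\zeta')f(\zeta')$. By the Schur test, $\|K\|\le\max K1$ if $K$ is symmetric and pointwise nonnegative. The functions $\chi_U=\prod_{j\in U}(\zeta_j-t_j)/(1-t_j^2)^{1/2}$ form an orthonormal basis. The noise operator $\mathsf N_\lambda$ resamples each coordinate with probability $1-\lambda$, so $\mathsf N_\lambda\chi_U=\lambda^{|U|}\chi_U$.

**Lemma 3** (from Mossel et al., 2013). Let $K=\bigotimes_jK_j$, where each $K_j$ is the density of a coupling of $\mathrm{Rad}(t_j)$ with itself and $K_j\ge a$ for some $a\in(0,1)$. With $r=1-\sqrt{1-a}$, all sets $S,S'$ satisfy $\langle\mathbf 1_S,K\mathbf 1_{S'}\rangle\ge(P(S)P(S'))^{1/r}$.

*Proof.* Corollary 1.11 of that paper states that $\|\mathsf N_\lambda f\|_{r'}\ge\|f\|_r$ for positive $f$, when $r'<r<1$ and $\lambda\le(1-r)/(1-r')$. Take $r'=r/(r-1)$ and $\lambda=1-a$. We have $K=\mathsf N_\lambda K'$, where $K'=\bigotimes_j(K_j-a)/(1-a)$ is Markov and preserves $P$. The reverse Hölder and Jensen inequalities give
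$$\langle f,Kg\rangle\ge\|\mathsf N_\lambda f\|_{r'}\|K'g\|_r\ge\|f\|_r\|g\|_r.$$
Let $f$ and $g$ decrease to the indicators. □

**Lemma 4** (Tropp, 2015, Theorem 6.1.1). Let $R_i$ be independent symmetric $N\times N$ matrices with $\|R_i\|\le T$, and let $v=\|\sum_i\mathbf ER_i^2\|$. Then
$$\mathbf E\Big\|\sum_i(R_i-\mathbf ER_i)\Big\|\le\sqrt{2v\log(2N)}+\tfrac23T\log(2N).$$

**Proposition 2.** Fix $t$, $H$ and $I\subseteq H$, with $m\ge n^{1-\varepsilon/8}$ and $\max_jt_j\le n^{-1/4}$. Let $B_i=\{i\}\cup\{j:b_{ij}=1\}$, where the $b_{ij}\sim\mathrm{Ber}(\pi_j)$ are independent and $\pi_j\le1-c/2$. If
$$\sum_{j\in H}\frac{\pi_j}{1-\pi_j}\,t_j^2\le2(1-\varepsilon)\log n,\tag{3}$$
then $\mathbf E\delta\le n^{-\Omega(1)}$.

The maximum defining $\delta$ is inside the expectation, so the rules may depend on all the sets $B_i$.

*Proof.* **Step 1: completing the coupling.** For $j\notin B_i$, let $\zeta_j$ and $\zeta_j'$ be independent with mean $t_j+u_j$. Here $u_j=t_j\pi_j/(1-\pi_j)$ for $j\in H$, and $u_j=0$ otherwise. The density of the full coupling with respect to $P\otimes P$ factors as
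$$K_i(\zeta,\zeta')=K_i^{\rm in}(\zeta,\zeta')\,\ell_i(\zeta)\,\ell_i(\zeta').$$
The first factor involves only $B_i$ and satisfies $K_i^{\rm in}1=\Lambda_i$. The function $\ell_i$ involves only the complement of $B_i$. The kernels $K_i$ are symmetric and independent. By (2), every admissible family satisfies
$$\langle\mathbf 1_{S_+},K_i\mathbf 1_{S_-}\rangle=0.\tag{4}$$

The mean $\mathbf EK_i$ is a product coupling. At each $j\ne i$, its marginals are exactly $\mathrm{Rad}(t_j)$ by the choice of $u_j$, and its density is at least $(1-\pi_j)(1-o(1))\ge c/4$. At coordinate $i$ its marginals are uniform. In particular, $(\mathbf EK_i)1\le2$.

Let $S,S'$ be any sets of measure at least $\delta_0>8/\sqrt m$. Bessel's inequality gives $\sum_i\mathrm{Var}(P(S\mid\zeta_i))\le1$, and likewise for $S'$. So, for all but $32/\delta_0^2\le m/2$ indices $i$, both sets have measure at least $\delta_0/2$ given either value of $\zeta_i$. Applying Lemma 3 to the other coordinates gives
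$$\frac1m\sum_{i\in I}\langle\mathbf 1_S,(\mathbf EK_i)\mathbf 1_{S'}\rangle\ge\tfrac12(\delta_0/2)^{2/r},\qquad r=1-\sqrt{1-c/4}.\tag{5}$$

**Step 2: truncation.** Let $\alpha_i=\sum_{j\in H_i}t_j^2$ and $\beta_i=\sum_{j\notin B_i}u_j^2$. Up to $o(1)$, the mean of $\alpha_i+\beta_i$ is the left side of (3). Its variance is $O(n^{-1/2}\log n)$. If $\alpha_i+\beta_i>2(1-\varepsilon)\log n+1$, which has probability $n^{-\Omega(1)}$, set $\widetilde K_i=0$.

Otherwise put $\lambda=1-1/\log n$, and define $\ell_i^*$ like $\ell_i$ but with shifts $u_j/\lambda$. Then $\mathsf N_\lambda\ell_i^*=\ell_i$. Set
$$\widetilde\ell_i=\mathsf N_\lambda\big(\ell_i^*\mathbf 1\{\ell_i^*\le e^{\beta_i/2}n^{\varepsilon/8}\}\big),\qquad G_i=\mathbf 1\{\Lambda_i\le e^{\alpha_i/2}n^{\varepsilon/8}\},$$
$$\widetilde K_i(\zeta,\zeta')=K_i^{\rm in}(\zeta,\zeta')\,G_i(\zeta)G_i(\zeta')\,\widetilde\ell_i(\zeta)\widetilde\ell_i(\zeta').$$
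Lemma 2 applies to both truncations, because $\beta_i/\lambda^2=\beta_i+O(1)$. It follows that
$$0\le\widetilde K_i\le K_i,\qquad \widetilde K_i1\le T,\qquad \langle1,\mathbf E(K_i-\widetilde K_i)1\rangle\le n^{-\Omega(1)}.\tag{6}$$
Let $M=\frac1m\sum_i\widetilde K_i$. The next two steps show that $\mathbf E\|M-\mathbf EM\|\le n^{-\Omega(1)}$.

**Step 3: low degrees.** Put $k=\lceil\log^4n\rceil$, and let $\Pi$ project onto the span of the $\chi_U$ with $|U|\le k$. This space has dimension at most $(n+1)^k$.

Let $R_i$ be either $\widetilde K_i$ or the operator square $\widetilde K_i^2/T$. In both cases $R_i$ is symmetric and nonnegative, and $R_i1\le\widetilde K_i1$. The Schur test gives $\|R_i\|\le T$, $\|\mathbf ER_i\|\le2$ and $\|\mathbf ER_i^2\|\le2T$. Also $(\Pi R_i\Pi)^2\preceq\Pi R_i^2\Pi$. Writing $M'=\frac1{mT}\sum_i\widetilde K_i^2$, Lemma 4 yields
$$\mathbf E\|\Pi(M-\mathbf EM)\Pi\|=O\big(\sqrt{Tk\log n/m}\big)=n^{-\Omega(1)},\qquad \mathbf E\|\Pi M'\Pi\|\le3.\tag{7}$$

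**Step 4: high degrees.** Let $\Pi_i$ project onto the span of the $\chi_U$ with $|U\setminus B_i|\le\log^3n$. The factor $\mathsf N_\lambda$ in $\widetilde\ell_i$ gives
$$\|(\mathrm{Id}-\Pi_i)\widetilde K_i\|\le T^3\lambda^{\log^3n}\le n^{-10}.$$

Suppose that some $U$ with $|U|>k$ satisfies $|U\setminus B_i|\le\log^3n$ for $k$ different indices $i$. Then some $k\times k$ submatrix of $(b_{ij})$ has at most $k\log^3n$ zeros among its entries with $i\ne j$. Each such entry is zero with probability at least $c/2$. This event therefore has probability at most $n^{2k}e^{-\Omega(k^2)}\le n^{-10}$. On it we use $\|M\|\le T$.

Off this event, $\sum_i\|\Pi_ih\|^2\le k\|h\|^2$ whenever $\Pi h=0$. For unit vectors $h,g$ with $\Pi h=0$, Cauchy–Schwarz gives
$$|\langle h,Mg\rangle|\le\frac{\sqrt k}{m}\Big(\sum_i\|\widetilde K_ig\|^2\Big)^{1/2}+n^{-10}.$$
Splitting $g=\Pi g+(\mathrm{Id}-\Pi)g$ gives
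$$\sum_i\|\widetilde K_ig\|^2\le2mT\|\Pi M'\Pi\|+4T^2k+1.$$
By (7), $\mathbf E\|(\mathrm{Id}-\Pi)M\|=O(\sqrt{kT/m}+kT/m)=n^{-\Omega(1)}$. Since $M$ is symmetric, $\mathbf E\|M-\Pi M\Pi\|\le n^{-\Omega(1)}$. Jensen's inequality gives the same bound with $\mathbf EM$ in place of $M$. Together with (7), this proves $\mathbf E\|M-\mathbf EM\|\le n^{-\Omega(1)}$.

**Step 5: conclusion.** Take an admissible family that attains $\delta$. By (4) and (6), $\langle\mathbf 1_{S_+},M\mathbf 1_{S_-}\rangle=0$. Inequality (5) holds for all pairs of sets simultaneously. So either $\delta\le8/\sqrt m$, or
$$\tfrac12(\delta/2)^{2/r}\le\|M-\mathbf EM\|+n^{-\Omega(1)}.$$
Raise this to the power $r/2$, take expectations and apply Jensen's inequality. □

### 4.4 Proof of Theorems 1 and 2

Take $L=1$ for Theorem 1, and put $N=D^L$. In every case $V=\Theta(N)$, so $\rho^2=O(\log n/N)=O(N^{-1/2})$.

The $\mathbf X_j^\circ$ are independent of each other and of $(\mathbf A,\tau)$. Also $t_j\le\rho|\rho+g_j|$ with $g_j$ standard normal. Hence $\mathbf Et_j^2\le(1+o(1))\rho^2$ and $\mathbf Et_j^4=O(\rho^4)$, and with probability $1-O(1/n)$,
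$$\max_jt_j^2=O(\log^2n/N).\tag{8}$$

Let $\kappa_+$ be the value of $\mathbf E[t_j^2\mathbf 1\{j\in H\}\mid\tau]$ for $j\in C$, and let $\kappa_-$ be its value for $j\notin C$. In Theorem 1 the two events are $\boldsymbol w^T\mathbf X_j^\circ>0$ and $\boldsymbol w^T\mathbf X_j^\circ<0$, so $\kappa_++\kappa_-\le\mathbf Et_j^2$. In Theorem 2, $\kappa_\pm=\mathbf Et_j^2$. In both theorems, when $L=1$,
$$V_p\kappa_++V_q\kappa_-\le(1+o(1))\rho^2V.\tag{9}$$

*Case 1: $N\le n^{1-c}$.* Fix $(\mathbf A,\tau)$ satisfying $\mathcal E$, and let $B_i=B_L(i)$. Let $\ell$ be the largest integer in $[0,L]$ with $D^{2\ell}\le n^{c/3}$. A ball of radius $2\ell$ has at most $(2D)^{2\ell}\le n^{c/3+o(1)}$ nodes. We can therefore greedily choose $I_0\subseteq C$, of size at least $2n^{1-c/2}$, whose balls of radius $\ell$ are disjoint.

If $\ell=L$, condition (b) of Proposition 1 is trivial. Otherwise $D^{\ell+1}>n^{c/6}$, and $\mathcal E_4$ gives, for $1\le|U|\le2$,
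$$|B_L(U)|=|B_\ell(U)|+\partial_\ell(U)\sum_{h=1}^{L-\ell}D^h\pm Nn^{-\Omega(1)}.$$
For $U=\{i,k\}\subseteq I_0$, the two main terms are the sums of those for $\{i\}$ and $\{k\}$. Inclusion–exclusion gives $|B_i\cap B_k|\le Nn^{-\Omega(1)}$. Then (b) follows from (8).

Call $i\in I_0$ *good* if $\max_{j\in B_i}t_j\le N^{-1/8}$ and $\sum_{j\in H_i}t_j^2\le2(1-\varepsilon)\log n$. The sum has mean at most $(1+o(1))\rho^2V+o(1)$, by (9) if $L=1$ and by Lemma 1 otherwise. Its variance is $O(\log^2n/N)$. The bound on the maximum fails with probability $O(Ne^{-\Omega(N^{1/4})})$. So each node is good with probability $1-O(1/N)$.

At least half of $I_0$ is good with probability $1-n^{-\Omega(1)}$. This follows from independence if $\ell=L$, and from Markov's inequality and $N>n^{c/6}$ otherwise. Let $I$ be the set of good nodes. Then (a) holds. Condition (c) holds because each $j$ lies in at most $|B_L(j)|\le2n^{1-c}\le2mn^{-c/2}$ of the sets. Proposition 1 applies.

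*Case 2: $L=1$ and $D>n^{1-c}$.* Fix $\tau$ satisfying $\mathcal E_1$. Before revealing the graph, choose $I\subseteq C$ of size $m=\lceil n^{1-2c}\rceil$. Add $I$ to $H$, which only enlarges the class of admissible families.

The rows of $\mathbf A$ indexed by $I$ are dependent, so we enlarge the neighborhoods. For $i\in I$ and $j\notin I$, put $b_{ij}=a_{ij}$. For distinct $i,j\in I$, generate $a_{ij}=b_{ij}b_{ji}$ from independent $\mathrm{Ber}(\sqrt p)$ variables. The $b_{ij}$ are now independent, $\pi_j\in\{p,q,\sqrt p\}$ is at most $1-c/2$, and $B_i\supseteq B_1(i)$.

By (9), the sum in (3) has mean at most $(1+o(1))\rho^2V+O(m\rho^2)$, and $m\rho^2=o(1)$. Its variance is $O(n\rho^4)=n^{-\Omega(1)}$. With (8), this shows that the hypotheses of Proposition 2 hold with probability $1-n^{-\Omega(1)}$ over $\mathbf X^\circ$.

In both cases, averaging (1) and its odd version proves the stated bounds, already for the event that all of $C$ is correct. Finally, suppose that even scores are chosen from $(\mathbf A,y)$. Run the same choice on $(\mathbf A,\tau)$. The two models coincide on the independent event $s=1$, so the bound grows by at most a factor of $2$. □

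## 5 Regime where GAT succeeds

**Theorem 3.** Perfect classification is achieved with probability $1-o(1)$

1. by one head with feature-independent scores, if $\rho^2V_*\ge(2+\varepsilon)\log n$;
2. by a linear combination of two such heads, if $\rho^2(V_p+V_q)\ge(2+\varepsilon)\log n$;
3. by an odd informed $L$-hop rule, if $D^L\le n^{1-c}$ and $\rho^2D^L\ge(2+\varepsilon)\log n$.

*Proof.* Let $\boldsymbol e=\boldsymbol\mu/\|\boldsymbol\mu\|$ and write $\boldsymbol e^T\mathbf Z_j/\sigma=\rho+g_j$. Condition on $(\mathbf A,y)$ satisfying $\mathcal E$. The intra-class head uses $\Psi_{ij}=\tau_i\tau_j\log n$ and $\boldsymbol w=\boldsymbol e$. The inter-class head negates both.

Fix a head and a node $i$. Let $C'$ be the class that the head favors at $i$, let $\pi\in\{p,q\}$ be the corresponding edge probability, and let $d_i=|N_i\cap C'|$. The other class receives total weight at most $1/n$. Up to an error $O((\rho+\max_j|g_j|)/n)$,
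$$\frac{y_i\widehat x_i}{\sigma}=\rho+\frac1{d_i}\sum_{j\in C'}\big(\mathbf 1\{j\in N_i\}-\pi\big)g_j+\frac{\pi}{d_i}\sum_{j\in C'}g_j.$$
There are only two class sums, so the last term is $O(n^{-1/2})$ in probability, uniformly in $i$. Since $\rho=\Omega(\sqrt{\log n/n})$, this term and the error are both $o(\rho)$.

The middle term is a centered Gaussian with variance $(1+o(1))/V_\pi$. For part 1, use the head with the larger $V_\pi$. For part 2, average the two heads with weights proportional to $V_p$ and $V_q$. Their middle terms involve disjoint classes, so the variance becomes $(1+o(1))/(V_p+V_q)$. With $V=V_*$ or $V=V_p+V_q$ respectively, a union bound gives failure probability at most $ne^{-(1-o(1))\rho^2V/2}+o(1)=o(1)$.

For part 3, take $\widehat x_i=\sum_{j\in B_L(i)}\tau_i\tau_j\boldsymbol e^T\mathbf X_j$. Node $i$ errs with probability at most $e^{-\rho^2|B_L(i)|/2}$. Lemma 1 and a union bound complete the proof. □

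**Remark 2.** These constructions use only the products $\tau_i\tau_j$. Whenever the partition can be recovered exactly from $\mathbf A$, all three thresholds are therefore sharp with no oracle.

## 6 Fixed vs trained parameters

### 6.1 Trained weights do not improve feature-independent attention

**Theorem 4.** Let the scores be arbitrary real numbers chosen from $(\mathbf A,y)$. Suppose that
$$d\log(d\log n)=o\Big(\log n+\frac1{\max(p,q)}\Big)\qquad\text{and}\qquad\rho^2V_*\le2\log(n/d)-\varepsilon\log n.$$
Then, with probability $1-o(1)$, no pair $(\boldsymbol w,b)\in\mathbb R^d\times\mathbb R$ satisfies $y_i(\widehat x_i+b)>0$ for all $i$.

This covers every procedure for training $(\boldsymbol w,b)$, including one that sees all the labels. When $d=n^{o(1)}$, the bound matches Theorem 3(1).

*Proof.* Let $u_i$ be the row $(\gamma_{ij})_j$ scaled to unit Euclidean norm. It is nonnegative and supported on $N_i$. Fix a unit vector $\boldsymbol w$ and a class $C=\{i:y_i=\varsigma\}$. Given $(\mathbf A,y)$, for $i\in C$,
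$$\frac{y_i\widehat x_i}{\sigma\|\gamma_i\|}=c_i+\langle u_i,g\rangle,\qquad c_i=\varsigma\,\frac{\boldsymbol w^T\boldsymbol\mu}{\sigma}\langle u_i,y\rangle,$$
where $g$ has the standard Gaussian law $\nu$ on $\mathbb R^n$. Put $\eta=\min(1/60,\varepsilon/10)$ and
$$W=\{g:c_i+\langle u_i,g\rangle>-\eta\text{ for all }i\in C\}.$$
This set is open, nonempty and closed under increasing coordinates. We bound $\nu(W)$ in two ways and then pass to a net.

*First bound.* Let $W'=\{g:(1+\eta)c_i+\langle u_i,g\rangle>0\text{ for all }i\in C\}$. This is the event that all of $C$ is correct when $\boldsymbol\mu$ is multiplied by $1+\eta$. Theorem 1(2) gives $\mathbf E\nu(W')\le n^{-\Omega(1)}$.

Let $z=\mathbf E[g\mid g\in W]$ and $x_i=-c_i-\eta$. The function $x\mapsto\nu(W\mid\langle u_i,g\rangle=x)$ is non-decreasing and vanishes for $x\le x_i$. By Chebyshev's association inequality, with $G$ standard normal,
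$$\langle u_i,z\rangle\ge\mathbf E[G\mid G>x_i]\ge\eta(1-c_i).$$
The last inequality is trivial if $c_i\ge1$. Otherwise $x_i>-2$, so the conditional mean is at least $\max(1,x_i)/20$, while $1-c_i\le3\max(1,x_i)$. It follows that $W+z\subseteq W'$.

Jensen's inequality under $\nu(\cdot\mid W)$ gives both $\nu(W+z)\ge\nu(W)e^{-3\|z\|^2/2}$ and $e^{\|z\|^2}\le e^{\|z\|^2/2}/\nu(W)$. Thus $\nu(W')\ge\nu(W)^4$, and
$$\mathbf E\,\nu(W)\le n^{-\Omega(1)}.\tag{10}$$

*Second bound.* Work on $\mathcal E$. Let $C'$ be a class outside which $\varsigma y_j\boldsymbol w^T\boldsymbol\mu\le0$, and let $\pi$ be the edge probability between $C$ and $C'$. For $i\in C$ define $f_i\in\mathbb R^n$ by
$$f_{ij}=\rho\,\mathbf 1\{j\in C'\}\,\frac{\mathbf 1\{j\in N_i\}-\pi}{1-\pi}.$$
Then $\langle u_i,f_i\rangle\ge c_i$ and $\|f_i\|^2\le(1+o(1))\rho^2V_*$. For $i\ne k$, $\mathcal E_3$ gives $\langle f_i,f_k\rangle=O(\log^{3/2}n/\sqrt n+\log^2n/D)=O(1)$.

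Let $\Lambda_i$ now be the density of $N(-f_i,\mathbf I)$ with respect to $\nu$. Put $T'=n^{1-\varepsilon/4}/d$ and
$$Y_i=\Lambda_i\,\mathbf 1\{\Lambda_i\le T',\ c_i+\langle u_i,g\rangle\le-2\}.$$
Under $N(-f_i,\mathbf I)$, the first condition has probability $1-o(1)$ and the second has probability at least $\Pr[G\le-2]$. So $\mathbf E_\nu Y_i\ge1/50$. Also $\mathbf E_\nu Y_i^2\le T'$, and $\mathbf E_\nu Y_iY_k\le e^{\langle f_i,f_k\rangle}=O(1)$ for $i\ne k$.

The $u_i$ are nonnegative, and each coordinate lies in at most $2D$ of their supports. Therefore
$$\mathbf E_\nu\Big\|\sum_{i\in C}Y_iu_i\Big\|^2\le nT'+O(1)\Big\|\sum_{i\in C}u_i\Big\|^2=O\big(n(T'+D)\big).$$
If $g'\in W$ and $Y_i(g)>0$, then $\langle u_i,g'-g\rangle\ge1$. Hence $\sum_iY_i\le\mathrm{dist}(g,W)\,\|\sum_iY_iu_i\|$. Cauchy–Schwarz gives $\mathbf E_\nu\mathrm{dist}(g,W)^2=\Omega(n/(T'+D))$. The distance is $1$-Lipschitz, so its variance is at most $1$, and Gaussian concentration yields
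$$\nu(W)\le2\exp\Big(-\Omega\big(\min\{dn^{\varepsilon/4},\,1/\max(p,q)\}\big)\Big).\tag{11}$$

*The net.* With probability $1-o(1)$, every $i$ satisfies
$$\Big\|\sum_ju_{ij}\mathbf X_j/\sigma\Big\|\le\rho\sqrt{2D}+O\big(\sqrt{d+\log n}\big)=O\big(\sqrt{d+\log n}\big).$$
So there is a fixed net of the unit sphere, of size $e^{O(d\log(d\log n))}$, such that rounding $\boldsymbol w$ to the net changes every normalized output by at most $\eta$.

Suppose that $(\boldsymbol w,b)$ classifies all nodes. Then $\boldsymbol w\ne0$, and we may take $\|\boldsymbol w\|=1$. Depending on the sign of $b$, one of the two classes is still correct with $b=0$. The event $W$ then occurs for that class and some net point. Take a union bound, using (10) if $1/\max(p,q)\le\log n$ and (11) otherwise. The total is $o(1)$ by the assumption on $d$. □

### 6.2 When training removes the threshold

**Proposition 3.** Suppose that $\rho\le1$, allowing $\boldsymbol\mu=0$.

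1. Some informed GAT perfectly classifies the nodes with probability $1/2-o(1)$. If the sign of its scores is chosen using one true label, the probability becomes $1-o(1)$.
2. If $d\ge8\log n/\max(p,q)$, there are scores chosen from $(\mathbf A,y)$ for which, with probability $1-o(1)$, some $\boldsymbol w$ perfectly classifies the nodes.

*Proof.* For part 1, fix a unit $\boldsymbol w$, and put $x_{ij}=\tau_i\boldsymbol w^T\mathbf X_j/\sigma$ and $\Psi_{ij}=nx_{ij}$. Then $\tau_i\widehat x_i$ has the sign of $\sum_{j\in N_i}x_{ij}e^{nx_{ij}}$. Every term is at least $-1/(en)$, so one neighbor with $x_{ij}\ge1$ makes the sum positive. On $\mathcal E$, all nodes have such a neighbor with probability $1-ne^{-\Omega(D)}$. Thus $\mathrm{sign}(\widehat x)=\tau=sy$ with probability $1-o(1)$. One label reveals $s$, and multiplying the scores by $s$ gives the output signs $y$.

For part 2, select $\lceil3\log n/\max(p,q)\rceil$ nodes from each class. With probability $1-o(1)$, every node is joined to a selected node by an edge of the more likely type (intra-class if $p=q$). At most $d$ nodes are selected, so their features are almost surely linearly independent. Choose $\boldsymbol w$ so that, on the selected nodes, $\boldsymbol w^T\mathbf X_j=y_j$ if $p\ge q$ and $\boldsymbol w^T\mathbf X_j=-y_j$ otherwise. At each node, give one such edge the score $R_n$ and all other edges the score $0$. If $R_n$ grows fast enough, all outputs have the correct sign with probability $1-o(1)$. □

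## 7 Conclusion and limitations of our work

For a single head, uniform attention on the more likely edge type is optimal. This holds against feature-dependent scores that know the whole graph and, in the sharp range of Theorem 4, against trained weights. A second head makes use of the other edge type, and no one-layer architecture does better. Proposition 3 shows that the bound $1/2$ is attained, and that no negative result can allow both arbitrary scores and labels from the same graph.

Four limitations remain.

- We prove that Theorem 4 is sharp only for $d=n^{o(1)}$.
- For a single head with both feature-dependent scores and a fixed intercept, Theorems 2 and 3 locate the threshold in $\|\boldsymbol\mu\|$ only within a factor $\sqrt2$.
- For $L\ge2$, the matching rule sums over a ball, and we do not claim that a narrow GAT implements it.
- If the partition is neither given nor recoverable, our negative results still hold, but the true threshold may be higher.

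## References

E. Abbe. Community detection and stochastic block models: Recent developments. *JMLR*, 18, 2018.

E. Abbe, J. Fan, and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 50, 2022.

L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38, 2010.

Anonymous. Results for perfect classification for graph attention on the contextual stochastic block model. Double-blind submission, 2023.

A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

A. Baranwal, K. Fountoulakis, and A. Jagannath. Graph convolution for semi-supervised classification: Improved linear separability and out-of-distribution generalization. *ICML*, 2021.

A. Baranwal, K. Fountoulakis, and A. Jagannath. Optimality of message-passing architectures for sparse graphs. *NeurIPS*, 2023.

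Y. Deshpande, S. Sen, A. Montanari, and E. Mossel. Contextual stochastic block models. *NeurIPS*, 2018.

K. Fountoulakis, D. He, S. Lattanzi, B. Perozzi, A. Tsitsulin, and S. Yang. On classification thresholds for graph attention with edge features. arXiv:2210.10014, 2022.

K. Fountoulakis, A. Levi, S. Yang, A. Baranwal, and A. Jagannath. Graph attention retrospective. *JMLR*, 24(246), 2023.

J. Liu, R. van Handel, and S. Verdú. Beyond the blowing-up lemma: Sharp converses via reverse hypercontractivity. *ISIT*, 2017.

Z. Ma, Q. Zhang, B. Zhou, Y. Zhang, S. Hu, and Z. Wang. Graph attention is not always beneficial: A theoretical analysis of graph attention mechanisms via contextual stochastic block models. *ICML*, 2025.

E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154, 2006.

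E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23, 2013. arXiv:1108.1210.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

P. Veličković, G. Cucurull, A. Casanova, A. Romero, P. Liò, and Y. Bengio. Graph attention networks. *ICLR*, 2018.

H.-X. Wang and Z. Wang. Optimal exact recovery in semi-supervised learning: A study of spectral methods and graph convolutional networks. arXiv:2412.13754, 2024.
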